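# Late price discovery on a risk-averse market with large lots

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the repeated exchange game of De Meyer and Fournier, an informed agent trades a lot of size $1/\sqrt n$ with a risk-averse market maker in each of $n$ rounds. The limit price is then a CMMV under an equivalent measure. We ask what happens when the lots are much larger, for instance of fixed size. We consider reduced equilibria, an asset value with a positive continuous density $f$ on a compact interval, and a relative risk aversion that has a limit $\rho$ at large losses.

If $\rho<\infty$, the CMMV dynamics persists. If $\rho=\infty$, as for exponential utility, and the informed agent's orders are exchangeable, the limit price is a function of a Brownian bridge. It is independent of the value of the asset and has no equivalent martingale measure. If moreover the absolute risk aversion is regular and the risk aversion per lot $a_n$ has a finite limit, the final inventory is of order $1/a_n$, and nothing is learnt before the last $O(a_n^{-2})$ rounds. When $a_n\to0$, these rounds are described by the solution of Liouville's equation $v''=fe^v$ that is infinite at the boundary, and a uniform prior yields a Cauchy inventory. The proofs cover a $d$-asset version of the game, where this equation becomes the Monge–Ampère equation of Cheng and Yau.

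## 1. Introduction

A market maker who faces a better informed trader has two reasons to move his price after an order. The order tells him something about the asset, and it leaves him with a position that he would like to close. The first reason draws the price towards the value of the asset. The second one need not. This paper is about markets where the second reason takes over.

De Meyer and Moussa Saley [2003] showed that a Brownian motion appears in the price when a risk-neutral informed agent randomizes to protect his information. De Meyer [2010] proved that, for a large class of trading mechanisms, the limit price is a continuous martingale of maximal variation (CMMV). De Meyer and Fournier [2017] then made the market maker risk-averse. In the equilibria that they call reduced, the limit price is still a CMMV after an equivalent change of probability.

Their theorem is stated for lots of size $1/\sqrt n$, where $n$ is the number of rounds, and for a bounded marginal utility. Between risk-neutral players the size of a lot is only a unit of account. With risk aversion it matters, and this normalization leaves out the plainest repeated game, in which the lot and the utility stay fixed while $n$ grows. *Does the price still discover the value of the asset in that game, and when?* To our knowledge this question has not been raised.

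The closest other works concern Kyle's model in continuous time. Çetin and Danilova [2016] and Back, Cocquemas, Ekren and Lioui [2020] study market makers with a fixed exponential utility. They find mean-reverting inventories, and the second paper also exhibits excess volatility. Bose and Ekren [2021] use optimal transport and a Monge–Ampère equation to treat a risk-averse insider. In Kyle's model the order flow is a bridge for the insider, who steers it to a point that reveals his information (Back [1992]). The bridge found below ends at $0$ and reveals nothing.

## 2. The content of this paper

We first recall the class of dynamics at stake.

**Definition.** A *CMMV* is a process $Z_t=E[\nabla\Psi(B_1)\mid B_t]$, $t\in[0,1]$, where $B$ is a standard Brownian motion and $\Psi$ is convex.

In dimension one this is De Meyer's notion. In higher dimension it is the standard stretched Brownian motion of Backhoff-Veraguas et al. [2020], started from a point.

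We let the lots be much larger than $1/\sqrt n$. The outcome is decided by the limit $\rho$ of the market maker's relative risk aversion at large losses, which we assume to exist. When $\rho$ is finite, the conclusion of De Meyer and Fournier remains true. When $\rho$ is infinite, it fails. For a value $L$ with a positive continuous density on $[0,1]$ and for exchangeable orders, the price then converges to
$$F_{\mathcal N}\Big(\frac{\beta_t}{\sqrt{1-t}}\Big),\qquad 0\le t<1,$$
where $F_{\mathcal N}$ is the normal distribution function and $\beta$ is a Brownian bridge independent of $L$. Neither the utility nor the density of $L$ appears in this formula.

Our main results say where the information has gone. They require a regular absolute risk aversion and a finite limit for the risk aversion per lot. The information is then released in a vanishing fraction of the rounds, just before the close. We find the order of magnitude of this window and the limit law of the final inventory. When the risk aversion per lot tends to $0$, we also find the price dynamics inside the window. It is given by the convex solution of
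$$\det\nabla^2v=fe^v,\qquad v=+\infty\ \text{ on the boundary of the support of }L.$$

Boundary blow-up problems go back to Bieberbach [1916]. This one was solved for smooth data by Cheng and Yau [1982]; see also Guan and Jian [2004]. What is new here is that it governs the game. We prove the facts about it that we need, in a weak form that also covers the lattice version arising for fixed lots and exponential utility. With $e^{-v}$ in place of $e^v$, this weak form would be a moment measure problem in the sense of Cordero-Erausquin and Klartag [2015].

## 3. Description of the model

There are $d\ge1$ risky assets. The set of orders $U\subset\mathbb R^d$ has $d+1$ elements, and the uniform law on $U$ has mean $0$ and identity covariance, as in the multinomial model of He [1990]. For $d=1$ this forces $U=\{-1,+1\}$, which is the mechanism of De Meyer and Fournier.

Nature draws $L\in\mathbb R^d$ with law $\mu$ and tells it to player 1 only. In round $q=1,\dots,n$, player 2 posts a price $p_q\in\mathbb R^d$ and player 1 chooses an order $u_q\in U$. We write
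$$\omega=(u_1,\dots,u_n)\in\Omega_n:=U^n,\qquad S_q=u_1+\dots+u_q,\qquad G_n=\sum_{q=1}^n u_q\cdot(L-p_q).$$
The inventory $S_q$ is counted in lots and is not normalized. A lot has size $\alpha_n>0$. Player 1 maximizes $E[\alpha_nG_n]$ and player 2 minimizes $E[H(\alpha_nG_n)]$.

Like De Meyer and Fournier, we study the *reduced game*. In it, player 1 chooses a law $\Pi$ for $(L,\omega)$ with first marginal $\mu$, and player 2 chooses functions $p_q(u_1,\dots,u_{q-1})$. Their Section 5 explains why equilibria of this game remain equilibria when player 1 observes the prices and player 2 may randomize. **Throughout, "equilibrium" means equilibrium of the reduced game.**

An equilibrium is *symmetric* if, given $(L,S_n)$, the history $\omega$ is uniform among the histories with sum $S_n$. Equivalently, the orders are exchangeable given $L$.

Let $A=H''/H'$ and $R(x)=xA(x)$ be the absolute and relative risk aversions. The following assumptions are always in force.

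**A1.** $K\subset\mathbb R^d$ is compact and convex, with nonempty interior $D$. The law $\mu$ is carried by $K$ and has a density $f$ that is continuous and strictly positive on $K$.

**A2.** $H$ is convex and $C^2$, with $H'>0$ and $H(0)=0$. Moreover $R(x)\to\rho\in[0,\infty]$ as $x\to+\infty$.

**A3.** $\sigma_n:=\alpha_n\sqrt n\to\infty$.

We denote by $N$ a standard normal vector, and we set
$$h(s)=\max_{\ell\in K}\ell\cdot s,\qquad w=E[h(N)]>0,\qquad \Gamma(y)=E[\nabla h(y+N)].$$
For $K=[0,1]$, we have $w=1/\sqrt{2\pi}$ and $\Gamma=F_{\mathcal N}$. For a convex function $g:D\to\mathbb R$, we set
$$g^\sharp(y)=\sup_{\ell\in D}\,(\ell\cdot y-g(\ell)),\qquad P^g(y,t)=E[\nabla g^\sharp(y+\sqrt t\,N)].$$
The function $g^\sharp$ is finite and convex, with subgradients in $K$. All such functions therefore share one Lipschitz constant. For $t=0$, $P^g(y,0)$ is defined where $g^\sharp$ is differentiable.

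The finer results use one more assumption. We will see that player 2 loses about $w\sigma_n$, so that his *risk aversion per lot* is
$$a_n:=\alpha_nA(w\sigma_n).$$

**A4.** $\rho=\infty$; $A(y)/A(x)\to1$ whenever $x\to\infty$ and $y/x\to1$; and $a_n\to a\in[0,\infty)$. If $a>0$, then $n$ tends to infinity within a fixed residue class modulo $d+1$.

Under A4 we have $a_n\sqrt n=R(w\sigma_n)/w\to\infty$, so that $a_n^{-2}=o(n)$.

*Remark.* For $H(x)=e^x-1$ we have $a_n=\alpha_n$. Thus A4 covers fixed lots, and all lots with $n^{-1/2}\ll\alpha_n\ll1$. It also covers $\alpha_n=1$ with $H'(x)=\exp(x^\gamma)$ for large $x$ and $0<\gamma<1$. In that case $a_n^{-2}$ is of order $n^{1-\gamma}$.

Finally, $\lambda_n$ is the uniform law on $\Omega_n$, and $\bar\lambda_n$ is the law of $S_n$ under $\lambda_n$. Fix $u^0\in U$. Let $\Lambda$ be the lattice generated by $U-u^0$, and $|\Lambda|$ its covolume. Then $S_n\in\Lambda_n:=nu^0+\Lambda$. Since $(d+1)u^0=\sum_{u}(u^0-u)\in\Lambda$, this coset depends only on $n$ modulo $d+1$.

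## 4. Results and structure of the paper

In Section 5 we recall the equilibrium conditions and check that a symmetric equilibrium exists for every $n$. We then consider sequences of equilibria, one for each $n$, and denote player 1's strategy by $\Pi_n$. Unless otherwise stated, laws are taken under $\Pi_n$. We extend $S_q$ and $p_q$ to real $q\in[0,n]$ by linear interpolation, with $p_0:=p_1$. Processes converge in law for the uniform topology.

Section 6 is about the price on the time scale of the whole game.

**Theorem 1.** *Suppose $\rho<\infty$. There is a continuous convex function $\phi>0$ on $K$, depending only on $\mu$ and $\rho$, with the following property. Let $Z_t=P^\phi(B_t,1-t)$, which is a CMMV under the Wiener measure. For every sequence of equilibria, the law of $(L,(p_{nt})_{t\in[0,1]})$ converges to the law of $(Z_1,Z)$ under the equivalent probability whose density is proportional to $\phi(Z_1)^{-\rho}$.*

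**Theorem 2.** *Suppose $\rho=\infty$.*

*1/ For every sequence of equilibria, $G_n/\sqrt n\to w$ and $S_n/\sqrt n\to0$ in probability.*

*2/ For every sequence of symmetric equilibria and every $T<1$, the pair $(L,(p_{nt})_{t\le T})$ converges in law to $(L,(Z_t)_{t\le T})$, where*
$$Z_t=\Gamma\big(\beta_t/\sqrt{1-t}\big)$$
*and $\beta$ is a standard Brownian bridge independent of $L$.*

*3/ No probability that is absolutely continuous with respect to the law of $(Z_t)_{0\le t<1}$ makes this process a local martingale.*

In Section 7 we look at the final inventory on its own scale. Under A4, let
$$m=\text{Lebesgue measure on }\mathbb R^d\ \text{ if }a=0,\qquad m=a^d|\Lambda|\sum_{s\in\Lambda_n}\delta_{as}\ \text{ if }a>0.$$
Consider the problem

$(\mathcal M)$: find a convex $v:D\to\mathbb R$ such that the image of $e^{v(\ell)}f(\ell)\,d\ell$ by $\nabla v$ is $m$.

**Theorem 3.** *Suppose A4.*

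*1/ Problem $(\mathcal M)$ has a unique solution $v$. For every sequence of equilibria, $a_nS_n-\nabla v(L)\to0$ in probability.*

*2/ If $a=0$, then $v$ is the unique convex solution, in Alexandrov's sense, of*
$$\det\nabla^2v=fe^v\ \text{ in }D,\qquad v(\ell)\to+\infty\ \text{ as }\ell\to\partial K.$$
*In particular, if $a=0$ and $\mu$ is uniform on $[0,1]$, then $a_nS_n/2\pi$ converges to the standard Cauchy variable $-\cot(\pi L)$.*

Section 8 shows that price discovery takes place in the last $a_n^{-2}$ rounds, in order of magnitude.

**Theorem 4.** *Suppose A4.*

*1/ If $a=0$, every sequence of equilibria satisfies the conclusion of Theorem 2-2/, as well as (i) and (ii) below.*

*(i) If $k_n\le n$ and $a_n^2k_n\to\infty$, then for every continuous $g:K\to\mathbb R$,*
$$E[g(L)\mid u_1,\dots,u_{n-k_n}]\to E_\mu[g]\quad\text{in }L^1.$$

*(ii) Let $Y_t=\nabla v(L)+W_t$, where $W$ is a standard Brownian motion independent of $L$. For every $T$, jointly with $L$,*
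$$\big(a_nS_{n-t/a_n^2},\;p_{n-t/a_n^2}\big)_{t\in[0,T]}\longrightarrow\big(Y_t,\;P^v(Y_t,t)\big)_{t\in[0,T]}\quad\text{in law}.$$
*Moreover $P^v(Y_0,0)=L$ almost surely. Hence $p_{n-k_n}-L\to0$ in probability if $a_n^2k_n\to0$.*

*2/ If $a>0$, every sequence of symmetric equilibria satisfies (i), and for every continuous $g$,*
$$E[g(L)\mid u_1,\dots,u_n]-E[g(L)\mid\nabla v(L)]\to0\quad\text{in }L^1.$$
*The variable $\nabla v(L)$ is discrete, so even the complete history does not reveal $L$ in the limit.*

Three lemmas of convex analysis are proved in the Annexes.

## 5. Characterization and existence of equilibrium

The characterization below is that of De Meyer and Fournier [2017, Section 6]. We include the proof because our assumptions differ from theirs.

To a strategy of player 2 we associate $X=\sum_qu_q\cdot p_q$, so that $G_n=L\cdot S_n-X$. The constant $1$ and the $d$ coordinates form an orthonormal basis of the functions on $U$. Every martingale increment under $\lambda_n$ is therefore of the form $u_q\cdot p_q$. It follows that $p\mapsto X$ is a bijection onto $\mathbb X_n=\{X:E_{\lambda_n}[X]=0\}$, with inverse
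$$p_q=E_{\lambda_n}[u_qX\mid u_1,\dots,u_{q-1}].\tag{1}$$
For $X\in\mathbb X_n$, let
$$\phi_X(\ell)=\max_\omega\,(\ell\cdot S_n(\omega)-X(\omega)).$$
This convex function is nonnegative, because the expression in brackets has mean zero under $\lambda_n$. We also set $w_n=E_{\lambda_n}[h(S_n/\sqrt n)]$, which tends to $w$.

**Proposition 5.** *A pair $(\Pi,X)$ is an equilibrium if and only if:*

**(C1)** *$L\cdot S_n-X=\phi_X(L)$, $\Pi$-almost surely.*

**(C2)** *$E_\Pi[\zeta(L)F(\omega)]=E_{\lambda_n}[F]$ for all $F:\Omega_n\to\mathbb R$, where $\zeta=H'(\alpha_n\phi_X)/E_\mu[H'(\alpha_n\phi_X)]$.*

*In that case $X=\phi_X^\sharp(S_n)$, and almost surely $S_n=\nabla\phi_X(L)$ and $L\in\partial\phi_X^\sharp(S_n)$. Moreover*
$$E_\mu[H(\alpha_n\phi_X)]\le H(\sigma_nw_n).\tag{2}$$

*Proof.* Condition (C1) says that $\Pi$ is a best reply to $X$. Player 2 minimizes a smooth convex function on $\mathbb X_n$. So $X$ is a best reply if and only if $E_\Pi[H'(\alpha_nG_n)F]=0$ for all $F\in\mathbb X_n$. Given (C1), this is (C2).

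By (C1), $S_n\in\partial\phi_X(L)$ almost surely, and $\phi_X$ is differentiable $\mu$-almost everywhere. This gives the two almost sure statements. The definition of $\phi_X$ gives $X\ge\phi_X^\sharp(S_n)$. By (C1), equality holds at each history of positive probability, and by (C2) every history has positive probability.

Finally, player 2 could deviate to $h(S_n)-w_n\sqrt n\in\mathbb X_n$. This guarantees $G_n\le w_n\sqrt n$, whence (2). ∎

**Proposition 6.** *For every $n$ there is a symmetric equilibrium.*

*Proof.* Consider $J(X)=E_\mu[H(\alpha_n\phi_X)]$ on the space of those $X\in\mathbb X_n$ that are of the form $\chi(S_n)$. When $\|X\|\to\infty$ in this space, $\min X\to-\infty$, so $\phi_X\to\infty$ uniformly on $K$. The continuous function $J$ thus has a minimizer $X=\chi(S_n)$.

For almost every $\ell$, the maximum of $\ell\cdot s-\chi(s)$ is attained at the single point $s=\nabla\phi_X(\ell)$. We may therefore differentiate $J$ under the expectation. We get $E_\mu[\zeta\,\delta(\nabla\phi_X)]=0$ for every function $\delta$ with mean zero under $\bar\lambda_n$. Hence the image of $\zeta\mu$ by $\nabla\phi_X$ is $\bar\lambda_n$.

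Let player 1 draw $\omega$ uniformly in $\{S_n=\nabla\phi_X(L)\}$. Then (C1) and (C2) hold. ∎

From now on $(\Pi_n,X_n)$ is a sequence of equilibria. We write $\phi_n=\phi_{X_n}$ and $\bar\phi_n=\phi_n/\sqrt n$, and we denote by $\zeta_n$ the function in (C2).

## 6. Convergence of the price process

We first show that a limit of the functions $\phi_n$, at any scale, determines the limit of the prices at that scale. We then identify the limit of $\bar\phi_n$ in the two cases.

### 6.1 From the payoff function to the price

The first lemma is proved in Annex 10.1.

**Lemma 7.** *Let $g_n$ be convex functions that converge pointwise on $D$ to a finite function $g$. Then the convergence is locally uniform, $\nabla g_n\to\nabla g$ almost everywhere, and $g_n^\sharp\to g^\sharp$ locally uniformly. If $y_n\to y$, $\ell_n\in\partial g_n^\sharp(y_n)$ and $g^\sharp$ is differentiable at $y$, then $\ell_n\to\nabla g^\sharp(y)$.*

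**Lemma 8.** *Suppose that $g_n:=\varepsilon_n\phi_n-c_n\to g$ on $D$, where $0<\varepsilon_n\to0$ and the $c_n$ are constants. Take a history and a round $q_n$ in each game, such that $\varepsilon_nS_{q_n}\to y$ and $\varepsilon_n^2(n-q_n)\to t<\infty$. If $t>0$, or if $g^\sharp$ is differentiable at $y$, then $p_{q_n}\to P^g(y,t)$.*

*Proof.* Set $\Theta_n(x)=\int g_n^\sharp(x+\varepsilon_ns)\,\bar\lambda_{n-q_n}(ds)$ and $y_n=\varepsilon_nS_{q_n-1}$. Since $g_n^\sharp(\varepsilon_nS_n)=\varepsilon_nX_n+c_n$, formula (1) becomes
$$p_{q_n}=\frac1{d+1}\sum_{u\in U}u\;\frac{\Theta_n(y_n+\varepsilon_nu)-\Theta_n(y_n)}{\varepsilon_n}.$$
By Lemma 7, the common Lipschitz bound and the central limit theorem, the convex functions $\Theta_n$ converge pointwise to $\Theta(x)=E[g^\sharp(x+\sqrt tN)]$. This function is differentiable at $y$, with gradient $P^g(y,t)$.

Each quotient above equals $u\cdot z$ for a subgradient $z$ of $\Theta_n$ at a point tending to $y$. It therefore tends to $u\cdot\nabla\Theta(y)$ (Rockafellar [1970, Theorem 24.5]). We conclude because $U$ has identity covariance. ∎

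The lemma applies to every convergent sequence of times. So if the rescaled paths of $S$ converge uniformly on a compact interval, the price paths do too, provided that the differentiability condition holds when the interval contains the close. By Skorokhod's representation theorem, convergence in law passes from the inventory to the price in the same way.

**Lemma 9.** *Every subsequence of $(\bar\phi_n)$ has a further subsequence that converges on $D$ to a finite convex function $\phi$. For such a limit, $E[\phi^\sharp(N)]=0$ and $\min_K\bar\phi_n\to-\phi^\sharp(0)>0$.*

*Proof.* By (2) and Jensen's inequality, $E_\mu[\bar\phi_n]\le w_n$. The value of a convex function at a point is at most its mean on a ball centered there. Since $\bar\phi_n\ge0$ and $\min f>0$, the sequence is locally bounded on $D$. It thus has convergent subsequences.

The identity $E_{\lambda_n}[\bar\phi_n^\sharp(S_n/\sqrt n)]=0$ passes to the limit as in the proof of Lemma 8. We also have $\min\bar\phi_n=-\bar\phi_n^\sharp(0)\to-\phi^\sharp(0)$. Each point of $D$ is a subgradient of $\phi^\sharp$, so $\phi^\sharp$ is not affine. Hence $\phi^\sharp(0)<E[\phi^\sharp(N)]=0$. ∎

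We will use the identity
$$\frac{H'(tx)}{H'(x)}=\exp\int_1^tR(sx)\,\frac{ds}s\qquad(t,x>0).\tag{3}$$

### 6.2 Bounded relative risk aversion

*Proof of Theorem 1.* We first work along a subsequence given by Lemma 9. For large $n$, $\bar\phi_n\ge c>0$.

Let $\bar R=\sup_{x>0}R(x)<\infty$. Since $(xH')'=(1+R)H'$, we have $H(x)\le xH'(x)\le(1+\bar R)H(x)$ for $x\ge0$. With (2) and (3), this gives
$$E_\mu[H'(\sigma_n\bar\phi_n)]\le\frac{1+\bar R}{c\,\sigma_n}H(\sigma_nw_n)\le\frac{(1+\bar R)w_n}{c}H'(\sigma_nw_n)\le C\,H'(\sigma_nc).$$
Hence $\zeta_n\ge1/C$. By (C2),
$$E_\mu\big[|\nabla\bar\phi_n|^{d+1}\big]\le C\,E_{\lambda_n}\big[|S_n/\sqrt n|^{d+1}\big],$$
which is bounded. By Morrey's inequality, the $\bar\phi_n$ are equicontinuous on $K$. So $\phi$ extends continuously to $K$, and $\bar\phi_n\to\phi\ge c$ uniformly. By (3), $\zeta_n$ converges uniformly to $\zeta_\infty:=\phi^\rho/E_\mu[\phi^\rho]$.

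Under the probability $\zeta_n(L)\Pi_n$, the history has law $\lambda_n$ and $L\in\partial\bar\phi_n^\sharp(S_n/\sqrt n)$. The function $\phi^\sharp$ is almost surely differentiable at $B_1$. By Donsker's theorem and Lemmas 7 and 8, the law of $(L,(p_{nt})_t)$ under this probability converges to the law of $(Z_1,Z)$ under the Wiener measure. In particular $Z_1$ has law $\zeta_\infty\mu$. Dividing by $\zeta_n(L)$ gives the stated convergence along the subsequence.

It remains to show that $\phi$ depends only on $(\mu,\rho)$. Let $\tilde\phi$ be another limit obtained with the same $\mu$ and $\rho$. By Fenchel's inequality,
$$\phi(Z_1)+\phi^\sharp(B_1)=Z_1\cdot B_1\le\tilde\phi(Z_1)+\tilde\phi^\sharp(B_1).\tag{4}$$
Taking expectations under the Wiener measure gives $E_\mu[(\tilde\phi-\phi)\phi^\rho]\ge0$. In the same way, $E_\mu[(\phi-\tilde\phi)\tilde\phi^\rho]\ge0$. The sum of these two numbers is $-E_\mu[(\phi-\tilde\phi)(\phi^\rho-\tilde\phi^\rho)]\le0$, so both vanish.

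Thus (4) is almost surely an equality, which means that $\nabla\phi^\sharp=\nabla\tilde\phi^\sharp$ almost everywhere. Both $\phi^\sharp$ and $\tilde\phi^\sharp$ have Gaussian mean zero, so they coincide. Therefore $\phi=\tilde\phi$. ∎

### 6.3 Unbounded relative risk aversion

We need some standard facts on conditioned random walks. They rest on the local limit theorem (Bhattacharya and Ranga Rao [1976, §22]): as $k\to\infty$, uniformly in $s\in\Lambda_k$,
$$(2\pi k)^{d/2}\,\bar\lambda_k(s)=|\Lambda|\,e^{-|s|^2/2k}+o(1).\tag{5}$$
Let $\lambda_n^s$ be the uniform law on $\{S_n=s\}$.

**Lemma 10.** *Let $s_n$ and $s_n'$ be possible values of $S_n$ that are $o(\sqrt n)$.*

*1/ Under $\lambda_n^{s_n}$, for $T<1$, the process $(S_{nt}/\sqrt n)_{t\le T}$ converges in law to $(\beta_t)_{t\le T}$.*

*2/ If $k_n=o(n)$, the law of the last $k_n$ orders under $\lambda_n^{s_n}$ is within $o(1)$ of $\lambda_{k_n}$ in total variation.*

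*3/ If $n\ge k_n\to\infty$ and $|s_n-s_n'|=o(\sqrt{k_n})$, the laws of the first $n-k_n$ orders under $\lambda_n^{s_n}$ and $\lambda_n^{s_n'}$ are within $o(1)$ of each other in total variation.*

*Proof.* Under $\lambda_n^s$, any $j$ given orders have density $\bar\lambda_{n-j}(s-x)/\bar\lambda_n(s)$ with respect to $\lambda_j$, where $x$ is their sum.

For $j=\lceil nT\rceil$, (5) shows that this density is
$$(1-T)^{-d/2}\exp\Big(-\frac{|x|^2}{2n(1-T)}\Big)+o(1),$$
uniformly in $x$. Here we recognize the density of the bridge with respect to the Wiener measure on $[0,T]$. So 1/ follows from Donsker's theorem.

For $j=k_n=o(n)$, the density tends to $1$ in probability. It has mean $1$, so it tends to $1$ in $L^1$. This is 2/.

For 3/, we may replace $k_n$ by $k=\min(k_n,\lfloor n/2\rfloor)$. By (5), $\bar\lambda_n(s_n')/\bar\lambda_n(s_n)\to1$ and $\max\bar\lambda_{n-k}\le C\bar\lambda_n(s_n)$. The distance between the two laws is therefore at most
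$$C\sum_x|\bar\lambda_k(x+s_n-s_n')-\bar\lambda_k(x)|+o(1).$$
For fixed $M$, the terms with $|x|\le M\sqrt k$ contribute $o(1)$ by (5). The others contribute $O(M^{-2})$ by Chebyshev's inequality. Let $M\to\infty$. ∎

*Proof of Theorem 2.* 1/ Let $\epsilon>0$. By (2), Markov's inequality and the convexity of $H$,
$$\mu(\bar\phi_n>w+2\epsilon)\le\frac{H(\sigma_nw_n)}{H(\sigma_n(w+2\epsilon))}\le\frac{w_n\,H'(\sigma_nw_n)}{\epsilon\,H'(\sigma_n(w+\epsilon))}.$$
This tends to $0$ by (3). Every limit $\phi$ in Lemma 9 therefore satisfies $\phi\le w$, and so $\phi^\sharp\ge h-w$. Both sides of the last inequality are continuous and have Gaussian mean zero, so they are equal. Thus $\phi=w$, and along the whole sequence
$$\bar\phi_n\to w\ \text{ locally uniformly on }D,\qquad\min_K\bar\phi_n\to w,\qquad\nabla\bar\phi_n\to0\ \text{ a.e.}\tag{6}$$
Since $G_n=\phi_n(L)$ and $S_n=\nabla\phi_n(L)$, this proves 1/.

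2/ Given $L=\ell$, the history has law $\lambda_n^{s_n}$ with $s_n=\nabla\phi_n(\ell)$. By (6), $s_n=o(\sqrt n)$ for almost every $\ell$. Lemma 10-1/ gives a conditional limit law that does not depend on $\ell$, so the limit is independent of $L$. We then apply Lemma 8 with $\varepsilon_n=n^{-1/2}$ and $g=w$. As $\nabla h$ is homogeneous of degree $0$, we have $P^g(y,t)=\Gamma(y/\sqrt t)$.

3/ In the time $\tau=-\log(1-t)$, the process $\beta_t/\sqrt{1-t}$ is an Ornstein–Uhlenbeck process with drift $-y/2$. Almost surely it visits every ball at arbitrarily large times. The map $\Gamma$ is continuous. It is not constant, since $\Gamma(ry)\to\nabla h(y)$ as $r\to\infty$ for almost every $y$. So $Z_t$ almost surely has no limit as $t\to1$. But $Z$ takes its values in $K$, and a bounded local martingale converges. ∎

## 7. Convergence of the inventory

We now assume A4. By (6), $\phi_n$ is flat at the scale $\sqrt n$, and we look at its variations at the scale $1/a_n$. At that scale $\bar\lambda_n$ spreads out and, once renormalized, converges to the infinite measure $m$. We will show that (C2) turns into $(\mathcal M)$.

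Since the total mass diverges, compactness and uniqueness need separate arguments. They are given by the next two lemmas, which are proved in Annexes 10.2 and 10.3. Translating $L$ and the prices by the same vector does not change the game, so we assume $0\in D$. We denote by $\Delta$ the diameter of $K$.

**Lemma 11.** *Let $0<t^*<1$ and $\kappa\ge\kappa_0>0$. Let $V\ge0$ be convex on $D$, with*
$$\kappa\int_{t^*K}\mathbf 1_{\{|\nabla V|\le r\}}\,e^{V/2}\,d\ell\le C_0(1+r)^d\quad\text{for all }r>0.$$
*Then for $0\le t<t^*$ we have $\kappa\,e^{V/2}\le C(t^*-t)^{-4d}$ on $tK$, where $C$ depends only on $K$, $\kappa_0$ and $C_0$.*

**Lemma 12.** *Let $\hat K\supset K$ be compact and convex. Let $\hat f$ be continuous and strictly positive on $\hat K$, with $\hat f\ge f$ on $K$. If $v$ solves $(\mathcal M)$ and $\hat v$ solves the same problem for $(\hat K,\hat f,m)$, then $\hat v\le v$ on $D$. In particular $(\mathcal M)$ has at most one solution.*

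*Proof of Theorem 3-1/.* Define
$$V_n=a_n(\phi_n-\min_K\phi_n),\qquad\xi_n=(2\pi na_n^2)^{d/2}\zeta_n,\qquad\kappa_n=\min_K\xi_n.$$
Let $m_n$ be $(2\pi na_n^2)^{d/2}$ times the law of $a_nS_n$ under $\lambda_n$. We have $a_nS_n=\nabla V_n(L)$. So (C2) gives, for every bounded Borel function $\eta$,
$$\int\eta(\nabla V_n)\,\xi_n\,d\mu=\int\eta\,dm_n.\tag{7}$$

*Step 1: the right-hand side.* By (5), $m_n$ gives each point $y\in a_n\Lambda_n$ the mass $a_n^d\,(|\Lambda|e^{-|y|^2/(2na_n^2)}+o(1))$, uniformly in $y$. Since $na_n^2\to\infty$ and $a_n\to a$,
$$m_n\to m\ \text{ vaguely},\qquad m_n(|y|\le r)\le C(1+r)^d\ \text{ for all }r.\tag{8}$$

*Step 2: the weight.* The mean value theorem, applied to $\log H'$, gives
$$\xi_n(\ell)=\kappa_n\,e^{\theta_n(\ell)V_n(\ell)},\qquad\theta_n(\ell)=\frac{A(\sigma_nx)}{A(\sigma_nw)}\ \text{ for some }x\in[\min\bar\phi_n,\bar\phi_n(\ell)].$$
By (6) and A4, $\theta_n\to1$ uniformly on compact subsets of $D$.

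The same holds on the sets $\{|\nabla V_n|\le r\}$, for fixed $r$. Indeed, by convexity $V_n\le r\Delta$ on such a set, so that $\bar\phi_n-\min\bar\phi_n\le r\Delta/(a_n\sqrt n)\to0$ there. In particular, for large $n$,
$$\xi_n\le\kappa_n\,e^{2r\Delta}\quad\text{on }\{|\nabla V_n|\le r\}.\tag{9}$$

*Step 3: compactness.* Choose $r$ with $m(|y|<r)>0$. By (7), (8) and (9), we have $\kappa_n\ge\kappa_0>0$ for large $n$.

Fix $t^*<1$. For large $n$, $\xi_n\ge\kappa_ne^{V_n/2}$ on $t^*K$. By (7) and (8), Lemma 11 applies to $(V_n,\kappa_n)$. As $t^*$ is arbitrary, $(\kappa_n)$ is bounded and $(V_n)$ is locally bounded on $D$.

*Step 4: the limit.* Take a subsequence along which $\kappa_n\to\kappa>0$ and $V_n\to V$ on $D$. Set $v=V+\log\kappa$. Let $\eta$ be continuous with compact support. By Lemma 7, Step 2 and (9),
$$\eta(\nabla V_n)\,\xi_n\to\eta(\nabla v)\,e^v\quad\text{almost everywhere and boundedly}.\tag{10}$$
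Passing to the limit in (7) shows that $v$ solves $(\mathcal M)$. By Lemma 12 it is the only solution. Moreover $\inf V=-V^\sharp(0)=0$ by Lemma 7, so $V=v-\inf v$ and $\log\kappa=\inf v$.

The limits thus do not depend on the subsequence. Along the whole sequence, (10) holds and
$$V_n+\inf v\to v\ \text{ on }D,\qquad a_n\nabla\phi_n\to\nabla v\ \text{ a.e.}\tag{11}$$
This proves 1/. ∎

*Proof of Theorem 3-2/.* Here $m$ is the Lebesgue measure. The set where $v^\sharp$ is not differentiable is $m$-null, so its preimage by $\nabla v$ is $\mu$-null. Hence
$$v^\sharp\text{ is differentiable at }\nabla v(\ell)\ \text{ and }\ \nabla v^\sharp(\nabla v(\ell))=\ell,\quad\text{for a.e. }\ell\in D.\tag{12}$$
For such an $\ell$ and a compact set $Q\subset D$, we have $\nabla v(\ell)\in\partial v(Q)$ if and only if $\ell\in Q$. Therefore $m(\partial v(Q))=\int_Qe^vf$. This is the equation in Alexandrov's sense.

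Next let $\ell\in D$, and let $\ell^0$ be a nearest boundary point. There is a cube $\hat K\supset K$ of side $2\Delta$ with a face through $\ell^0$. Take orthonormal coordinates in which $\hat K=[0,2\Delta]^d$. Set $b=\pi/(2\Delta)$, $\hat f=\max f$, and
$$\hat v(x)=\sum_{i=1}^d\log\frac{2b^2}{\sin^2(bx_i)}-\log\hat f.$$
The gradient $(-2b\cot bx_i)_i$ is a diffeomorphism from the open cube onto $\mathbb R^d$, with Jacobian $\hat fe^{\hat v}$. Lemma 12 then gives
$$v(\ell)\ge\hat v(\ell)\ge-2\log|\ell-\ell^0|-C,$$
with $C$ independent of $\ell$. So $v$ tends to $+\infty$ at the boundary.

Conversely, let $\tilde v$ be an Alexandrov solution that tends to $+\infty$ at the boundary. Then $\partial\tilde v(D)=\mathbb R^d$, and the equation says that the image of $m$ by $\nabla\tilde v^\sharp$ is $e^{\tilde v}\mu$. This image is absolutely continuous, so $\nabla\tilde v(\nabla\tilde v^\sharp(y))=y$ for almost every $y$. Hence $\tilde v$ solves $(\mathcal M)$, and $\tilde v=v$.

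For the uniform law on $[0,1]$, the solution is $v(\ell)=\log(2\pi^2/\sin^2\pi\ell)$, and $v'(\ell)=-2\pi\cot\pi\ell$. ∎

**Example (fixed lots).** Let $\mu$ be uniform on $[0,1]$, $H(x)=e^x-1$, $\alpha_n=a>0$, and $n$ even. Problem $(\mathcal M)$ says that $v$ has slope $2aj$ on consecutive intervals $I_j$, $j\in\mathbb Z$, with $\int_{I_j}e^v=2a$. So $e^v$ changes by $4a^2j$ across $I_j$. Write $e^v=2a^2c$ on $I_0$. Then $e^v=2a^2(c+j(j+1))$ at the right end of $I_j$, and
$$\Pi_n(S_n=0)\to\frac1{ac},\qquad\Pi_n(S_n=2j)\to\frac1{2aj}\log\frac{c+j(j+1)}{c+j(j-1)}\quad(j\ne0).$$
The constant $c>0$ is the unique one for which these numbers add up to $1$. The final inventory thus stays bounded in probability, while the informed player earns about $a\sqrt{n/2\pi}$.

## 8. The last trading rounds

We still assume A4. We first prove Theorem 4 for symmetric equilibria. We then remove the symmetry when $a=0$.

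### 8.1 Symmetric equilibria

Given $L=\ell$, the history has law $\lambda_n^{s_n(\ell)}$, where $s_n=\nabla\phi_n$. By (11), $a_ns_n(\ell)\to\nabla v(\ell)$ for almost every $\ell$.

*Proof of (i), for any $a\ge0$.* Since $(a_n)$ is bounded, $k_n\to\infty$. For almost every $\ell$, we have $s_n(\ell)=O(1/a_n)=o(\sqrt{k_n})$. So Lemma 10-3/ applies to almost every pair $(s_n(\ell),s_n(\ell'))$.

Integrating in $(\ell,\ell')$, we find that the law of $(L,(u_1,\dots,u_{n-k_n}))$ is within $o(1)$ of the product of its two marginals in total variation. Hence
$$\sup_F\,\big|E_{\Pi_n}[(g(L)-E_\mu[g])\,F]\big|\to0,\tag{13}$$
where $F$ ranges over the functions of the first $n-k_n$ orders with $|F|\le1$. This supremum is the $L^1$ norm that appears in (i). ∎

*Proof of (ii), for $a=0$.* Condition on $L=\ell$, and apply Lemma 10-2/ with $k_n=\lceil T/a_n^2\rceil=o(n)$. By Donsker's theorem for the last orders read backwards, $a_n(S_{n-t/a_n^2}-S_n)$ converges in law to a Brownian motion $W$, for almost every $\ell$. This gives the limit of the inventory and the independence of $W$ and $L$.

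By (11), Lemma 8 applies with $\varepsilon_n=a_n$ and $g=v$. Its differentiability condition at $t=0$ holds by (12), which also gives $P^v(Y_0,0)=L$. ∎

*Proof of the last claim of 2/.* When $a>0$, both $S_n$ and $\nabla v(L)/a$ lie in the fixed discrete set $\Lambda_n$. By Theorem 3 they are equal with probability tending to $1$. So for each $s$ with $\mu(\nabla v=as)>0$,
$$E[g(L)\mid S_n=s]\to E[g(L)\mid\nabla v(L)=as].$$
By symmetry, $E[g(L)\mid\omega]=E[g(L)\mid S_n]$. Since $g$ is bounded, the $L^1$ convergence follows. ∎

### 8.2 Arbitrary equilibria

Let $\Pi_n'$ be obtained from $\Pi_n$ by drawing $\omega$ again, uniformly among the histories with the same sum. As $X_n$ is a function of $S_n$, the pair $(\Pi_n',X_n)$ satisfies (C1). It satisfies (C2) because $\Pi_n$ satisfies (C2) for the function $E_{\lambda_n}[F\mid S_n]$. It is thus a symmetric equilibrium with the same pricing strategy.

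**Lemma 13.** *If $a=0$, then for every continuous $g:K\to\mathbb R$,*
$$\sup_{F:\Omega_n\to[-1,1]}\big|E_{\Pi_n}[g(L)F]-E_{\Pi_n'}[g(L)F]\big|\to0.$$

*Proof.* By $(\mathcal M)$ and (12), for every Borel function $\eta$,
$$\int|\eta(\nabla v)e^v-g|\,d\mu=\int_{\mathbb R^d}\big|\eta(y)-(ge^{-v})(\nabla v^\sharp(y))\big|\,dy.$$
Taking $\eta=0$ shows that $(ge^{-v})\circ\nabla v^\sharp$ is integrable. Given $\epsilon>0$, we can therefore choose $\eta$ continuous with compact support so that both sides are less than $\epsilon$. By (10), $\int|\eta(\nabla V_n)\xi_n-g|\,d\mu<\epsilon$ for large $n$.

Under either $\Pi_n$ or $\Pi_n'$, the number $E[g(L)F]$ is then within $\epsilon$ of $E[\xi_n(L)\,\eta(a_nS_n)F]$. By (C2), this last expectation is the same under both laws. ∎

*End of the proof of Theorem 4.* By Lemma 13, (13) passes from $\Pi_n'$ to $\Pi_n$. The paths of the inventory and of the price are the same functions of $\omega$ in both equilibria. Their convergence in law, jointly with $L$, can be tested on products $g(L)F$, where $F$ is a bounded continuous function of the path. So (ii) and the conclusion of Theorem 2-2/ also pass from $\Pi_n'$ to $\Pi_n$. ∎

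## 9. Conclusion

We end with three remarks.

The first is about what exactly fails when $\rho=\infty$. Under $\lambda_n$, which is the martingale measure of De Meyer and Fournier, Lemma 8 shows that the price still converges on each $[0,T]$, $T<1$, to a CMMV, namely $\Gamma(B_t/\sqrt{1-t})$. What is lost is the equivalence with the historical law over the whole horizon. Indeed $S_n/\sqrt n$ is asymptotically normal under $\lambda_n$, and tends to $0$ under $\Pi_n$.

The second is about the informed player's profit. When $\rho=\infty$, the value $L\cdot S_n$ of his final position is negligible compared with his gain $w\sqrt n$. To first order, he earns that gain by buying and selling back. The market maker quotes, in the limit, the prices that cap his loss whatever $L$ may be, and he pays for this protection through the oscillations of his quotes.

The third is about scope. We have only treated reduced equilibria and compactly supported priors. Theorems 3 and 4 do not cover $a_n\to\infty$. For non-symmetric equilibria with $a>0$, we have determined the final inventory but not the law of the price path.

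## 10. Annexes

In this section we assume $0\in D$, which a translation allows.

### 10.1 Proof of Lemma 7

Pointwise convergence of finite convex functions on an open convex set is locally uniform. Their subgradients, taken at points that tend to a differentiability point of the limit, converge to its gradient. See Rockafellar [1970, Theorems 10.8 and 24.5]. It is therefore enough to prove that $g_n^\sharp(y)\to g^\sharp(y)$ for each $y$.

The inequality $\liminf g_n^\sharp(y)\ge g^\sharp(y)$ follows from pointwise convergence. For $0<t<1$ and $\ell\in D$, convexity gives $g_n(t\ell)\le tg_n(\ell)+(1-t)g_n(0)$. Hence
$$\ell\cdot y-g_n(\ell)\le t^{-1}\big(t\ell\cdot y-g_n(t\ell)\big)+(t^{-1}-1)g_n(0).$$
Since $g_n\to g$ uniformly on the compact set $tK\subset D$,
$$\limsup g_n^\sharp(y)\le t^{-1}g^\sharp(y)+(t^{-1}-1)g(0).$$
Let $t\to1$. ∎

### 10.2 Proof of Lemma 11

This is an interior bound of the kind found by Keller [1957] and Osserman [1957]. Let $K$ contain the ball of center $0$ and radius $r_0$. Set $M(t)=1+\max_{tK}V$, and let $\ell\in tK$ attain this maximum.

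Take $0<\delta\le t^*-t$. The ball of center $\ell$ and radius $r_0\delta$ lies in $(t+\delta)K$, where $0\le V\le M(t+\delta)$. On the concentric ball of half the radius, we thus have $|\nabla V|\le2M(t+\delta)/(r_0\delta)$. On at least half of this smaller ball, $V\ge V(\ell)$, by the subgradient inequality at $\ell$. The hypothesis therefore gives
$$\kappa\,e^{M(t)/2}\le C_1\,\delta^{-2d}M(t+\delta)^d.\tag{14}$$
Since $\kappa\ge\kappa_0$ and $e^{x/2d}/x^2$ is bounded below by a positive constant, we get
$$M(t+\delta)\ge c\,\delta^2M(t)^2,$$
where $c>0$ depends only on $K$, $\kappa_0$ and $C_0$.

Let $\tau=t^*-t$, $t_j=t^*-2^{-j}\tau$ and $\delta_j=2^{-j-1}\tau$. Set $y_j=c\,\delta_j^2M(t_j)/4$. The last inequality gives $y_{j+1}\ge y_j^2$. On the other hand $y_j\to0$, because $M(t_j)\le M(t^*)<\infty$. Hence $y_0<1$, that is,
$$M(t)\le\frac{16}{c\,(t^*-t)^2}\quad\text{for all }t<t^*.$$
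Use this bound for $M(t+\delta)$ in (14), with $\delta=(t^*-t)/2$. The lemma follows. ∎

### 10.3 Proof of Lemma 12

We combine Aleksandrov's comparison of gradient images, as used by McCann [1995], with a dilation, which is a classical device for blow-up problems. The dilation is chosen to preserve the slopes, so that it also works when $m$ is carried by a lattice.

The function $\hat v$ is bounded below, and $m(|y|\le r)\le C(1+r)^d$. Apply Lemma 11 on $\hat K$ to $\hat v-\inf\hat v$, with $\kappa=1$, and let $t^*\to1$. This gives
$$|\hat v|\le C\log\frac2{1-t}\quad\text{on }t\hat K,\qquad 0<t<1.$$
Define $v_t(\ell)=\hat v(t\ell)/t$ on $D$. This convex function is bounded, and $\nabla v_t(\ell)=\nabla\hat v(t\ell)$. By the logarithmic bound,
$$\sup_{\ell\in D}|v_t(\ell)-\hat v(t\ell)|\to0\quad\text{as }t\to1.\tag{15}$$

Fix $\epsilon>0$ and consider the open sets
$$O=\{\ell\in D:\ v_t(\ell)>v(\ell)+\epsilon\},\qquad O^\sharp=\{y:\ v^\sharp(y)>v_t^\sharp(y)+\epsilon\}.$$
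If $\ell\in O$ and $y=\nabla v_t(\ell)$, then
$$v_t^\sharp(y)=\ell\cdot y-v_t(\ell)<\ell\cdot y-v(\ell)-\epsilon\le v^\sharp(y)-\epsilon,$$
so $y\in O^\sharp$. If $y=\nabla v(\ell)\in O^\sharp$, then
$$\ell\cdot y-v(\ell)=v^\sharp(y)>\ell\cdot y-v_t(\ell)+\epsilon,$$
so $\ell\in O$. Since $\hat v$ and $v$ solve their respective problems, these two facts give
$$t^d\int_Oe^{\hat v(t\ell)}\hat f(t\ell)\,d\ell\;\le\;m(O^\sharp)\;\le\;\int_Oe^{v(\ell)}f(\ell)\,d\ell.$$
The last integral is finite, because $v\le v_t$ on $O$. By (15), the inequality $\hat f\ge f$ and the uniform continuity of $\log f$, the left-hand side is at least $e^{\epsilon/2}\int_Oe^vf$ when $t$ is close to $1$. For such $t$, the open set $O$ is therefore null, hence empty.

So $v_t\le v+\epsilon$ on $D$. Let $t\to1$, and then $\epsilon\to0$. ∎
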